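# On the Price of Convexity for Calibration in the Agnostic Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression is often expected to produce calibrated probabilities on its own, and isotonic regression provably does. We ask which convex learning algorithms are approximately calibrated on every distribution.

For squared loss with an arbitrary convex penalty, we prove that expected calibration error $\epsilon$ from $n$ samples forces the learner to be within $O(\sqrt\epsilon)$ of isotonic regression on a fixed preorder of width $O(\epsilon^2n)$. Both bounds are tight, and the constants do not depend on the feature space. Consequently, such a learner needs $\Theta(2^d/(\sqrt d\,\epsilon^2))$ samples if it must also recover any one of $d$ binary features. A non-convex learner needs only $O(\log d/\epsilon^2)$.

We prove a related lower bound for logistic regression with any convex penalty. We also show that the worst-case training calibration error of a linear logistic model is either $0$ or exactly $1/4$.

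## 1 Introduction

Many estimators of conditional probabilities solve a convex program. Examples include histograms, isotonic regression, and logistic regression with its kernel, ridge and lasso variants. When the model is wrong, their outputs need not be near the true conditional probabilities.

Gao, Parameswaran and Peng (2017) proposed asking for calibration instead, and introduced a measure of it that can be estimated without distributional assumptions. They proved that isotonic regression makes this measure zero on the training data. They also argued, from intuition and experiments, that logistic regression tends to be calibrated naturally.

For a fixed linear model, this tendency has known exceptions. However, the analyst can add features, choose a kernel, impose constraints, or penalize. We ask whether any such choice turns the tendency into a guarantee: **which convex learners are calibrated in the agnostic setting, and how many samples do they need?**

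**Summary of Notation**

- $\mathcal X$ is a finite feature space of arbitrary size, and labels lie in $\{0,1\}$. A fuzzy classifier is a function $f:\mathcal X\to[0,1]$.
- $P$ is a distribution on $\mathcal X\times\{0,1\}$. A dataset $D$ is identified with its empirical distribution.
- $\mathbb E_P$ and $\mathbb E_D$ average over $(X,Y)$, and $\|u\|_P^2=\mathbb E_Pu^2$. The symbol $\mathbf E$ averages over a dataset of $n$ i.i.d. draws from $P$.
- $\sigma(s)=1/(1+e^{-s})$, and $W_d=\binom d{\lfloor d/2\rfloor}=\Theta(2^d/\sqrt d)$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

The calibration measure of Gao et al. is
$$c(f,P)=\sup_{\text{intervals }I}\big|\mathbb E_P[(Y-f(X))\mathbf 1_{f(X)\in I}]\big|,$$
and their empirical measure is $c(f,D)$.

**Convex Learners**

**Definition 1.** A *least squares learner* is given by a proper, convex, lower semicontinuous penalty $R$ on $[0,1]^{\mathcal X}$. On input $P$, it returns any minimizer $f_P$ of
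$$J_P(f)=\mathbb E_P(Y-f(X))^2+R(f).$$

A *logistic learner* is given by a convex, lower semicontinuous $R:\mathbb R^{\mathcal X}\to[0,\infty]$ that vanishes on constants, so that the intercept is free. It returns any limit $f_P$ of $\sigma(s_k)$ along a minimizing sequence of
$$J_P(s)=\mathbb E_P[\log(1+e^{s(X)})-Ys(X)]+R(s).$$

Setting $R=\infty$ outside a convex set restricts the hypothesis class. The penalty may depend on $n$, but not on the data.

**Definition 2.** The *agnostic calibration error* of a learner is $\epsilon_n=\sup_P\mathbf E\,c(f_D,P)$.

A *preorder* $\preceq$ is a reflexive and transitive relation. Its *width* is the largest size of an antichain, that is, a set of pairwise incomparable points. The *isotonic regression* $\mathrm{iso}_P$ minimizes squared loss among fuzzy classifiers that are monotone for $\preceq$. A histogram is the special case where $\preceq$ is an equivalence relation.

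**Paper Outline**

Section 2 gives the sample size lower bounds (Theorems 1 and 2). Section 3 gives our main result, the structure theorem (Theorem 3). Section 4 finds sharp constants for logistic regression (Theorem 4). All proofs are in the appendix.

**Related Work**

Rossellini et al. (2025) study $c$ under the name cutoff calibration error. They prove an $O(n^{-1/2})$ bound for isotonic regression on a line, and exhibit a distribution on which Platt scaling fails. Kull et al. (2017) and Błasiok et al. (2023) also give examples of miscalibrated logistic regression. Each example concerns one model and leaves open whether a richer convex model would succeed.

The closest work is that of Błasiok et al. (2023). They show that a predictor is smoothly calibrated exactly when Lipschitz post-processing cannot improve its loss much. They deduce that a regularizer gives calibration if it grows only mildly under post-processing. We determine what a *convex* regularizer must look like to give calibration, and what this costs in samples.

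Gupta et al. (2020) and Rossellini et al. (2025) show that distribution-free guarantees for stronger calibration measures force some form of discretization. Allen et al. (2025) show that exact in-sample calibration forces binning. These results allow data-dependent bins, so they give no exponential lower bound. Dykstra (1970) characterized isotonic regression by exact operator axioms. Our structure theorem assumes only approximate calibration, out of sample and at a single sample size.

Our proofs borrow the minimax view of boosting (Freund and Schapire, 1996) and the passage from pairs of points to sets in the lattice Stone–Weierstrass theorem.

## 2 Convex Learners: Motivation & Impossibility Results

### 2.1 Why convexity is costly

**Example 1.** Suppose a convex class contains two binary features $x_1$ and $x_2$. It then contains their average, which ranks the labels $Y=x_1\wedge x_2$ perfectly. A calibrated classifier that ranks perfectly must output only $0$ and $1$. This suggests that the class must contain $x_1\wedge x_2$, and likewise $x_1\vee x_2$. Repeating the argument would produce every monotone Boolean function.

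Two obstacles separate this intuition from a proof. First, errors must not accumulate over exponentially many repetitions. Second, on $m$ points, the sampling noise in each step has the same order $\sqrt{m/n}$ as the overfitting we want to exhibit. We show that calibration corrects the error after each step, and that the remaining noise is of lower order.

### 2.2 Impossibility result for squared loss

Let $\mathcal X=\{0,1\}^d$. A learner *recovers the features* if $\mathbf E\,\mathbb E_P(Y-f_D)^2\le1/8$ whenever $Y=X_j$ almost surely for some $j$. This is a weak demand, since the constant $1/2$ already has loss $1/4$.

**Theorem 1.** There is an absolute $\epsilon_0>0$ such that the following holds for all $d\ge1$ and $0<\epsilon\le\epsilon_0$. The least $n$ for which some least squares learner recovers the features and has $\epsilon_n\le\epsilon$ is
$$\Theta(W_d/\epsilon^2).$$

Without convexity, the same task is easy.

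**Claim 1.** The best-fitting decision stump, with label frequencies at its leaves, recovers the features and has $\epsilon_n\le\epsilon$ from $O(\log(2d)/\epsilon^2)$ samples.

### 2.3 Impossibility result for logistic loss

For logistic learners, we assume only that each feature is available as a score at a moderate penalty.

**Theorem 2.** There is an absolute $\gamma>0$ with the following property. If a logistic learner on $\{0,1\}^d$ has $R(x\mapsto x_j)\le1/200$ for every $j$, then for all $n\ge2$,
$$\epsilon_n\ge\gamma\min\Big\{\sqrt{W_d/n},\ 1/\sqrt{\log n}\Big\}.$$

Thus error $\epsilon$ requires $n\ge\min\{\gamma^2W_d/\epsilon^2,\ e^{\gamma^2/\epsilon^2}\}$. No added features, kernel or convex penalty can make the sample size polynomial in $d$ and $1/\epsilon$.

## 3 The Structure of Calibrated Convex Learners

### 3.1 The Structure Result

**Theorem 3.** There are absolute constants $\epsilon_0,C>0$ with the following property. If a least squares learner has $\epsilon_n\le\epsilon_0$, then there is a preorder on $\mathcal X$ such that:

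1. its width is at most $C\epsilon_n^2\,n$;
2. $\|f_P-\mathrm{iso}_P\|_P^2\le C\epsilon_n$ for every $P$, and in particular for every dataset.

Conversely, isotonic regression on a preorder of width $w$ has $\epsilon_n\le C\sqrt{w/n}$.

The converse shows that part 1 is tight. For part 2, take $\mathcal X=\{a,b\}$ and $R(f)=\lambda|f(a)-f(b)|$, with $\lambda$ small and $n\ge\lambda^{-2}$. The training calibration error is at most $\lambda/2$, so $\epsilon_n=O(\lambda)$. Balanced noiseless labels are fitted within $\lambda$, so $a$ and $b$ must be incomparable. But with mass $\lambda/2$ on $(a,1)$ and the rest on $(b,0)$, the fit is constant. Its squared distance from $\mathrm{iso}_P$ has order $\lambda$.

### 3.2 Applications of Theorem 3

**Low complexity is necessary.** Gao et al. derive calibration from two conditions: empirical calibration, and low complexity of the thresholded hypothesis class. Theorem 3 is a converse for least squares learners. Every calibrated one is close to a learner that is exactly calibrated on the training data and whose threshold sets have VC dimension $O(\epsilon_n^2n)$.

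**Recalibration cannot be built into the penalty.** Gao et al. suggest minimizing a loss subject to $c(f,D)=0$, and practitioners often fit a score and then recalibrate it. In both procedures, the data choose the ranking. Theorem 3 says that a calibrated least squares learner must fix its order in advance. It can keep several rankings available only by leaving incomparable every pair on which they disagree, and it pays for the resulting width.

## 4 Worst-Case Behavior of the Calibration Measure

On the training data, we can find exact constants. For a logistic learner, let $\epsilon_*=\sup_Dc(f_D,D)$, where the penalty is fixed and $D$ ranges over datasets of all sizes. *Maximum likelihood over $S$* is the learner with $R=0$ on $S$ and $R=\infty$ elsewhere.

**Theorem 4.**

1. Every logistic learner has $\epsilon_*\le1/4$. If $\epsilon_*<1/8$, there is a preorder with $\|f_D-\mathrm{iso}_D\|_D^2=O(\epsilon_*\log(1/\epsilon_*))$ for every $D$. The bound is read as $0$ when $\epsilon_*=0$.
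2. Consider maximum likelihood over a closed convex cone $S$ containing the constants. If $S$ is the set of monotone functions of a preorder, then $\epsilon_*=0$. Otherwise $\epsilon_*\ge1/8$, and the constant $1/8$ is best possible.
3. Suppose $S$ is also a linear space. If it is the space of functions constant on the cells of a partition, then $\epsilon_*=0$. Otherwise $\epsilon_*=1/4$.

For example, Platt scaling by maximum likelihood, on three or more distinct scores, has worst-case error exactly $1/4$. No logistic learner is worse.

## 5 Conclusion

Convex learners may well be calibrated on particular datasets. As a guarantee over all distributions, however, calibration leaves a least squares learner essentially one option: isotonic regression of small width. This makes even the simplest feature selection exponentially expensive.

Our results do not cover penalties chosen from the data, for instance by cross-validation. We also do not know whether the term $1/\sqrt{\log n}$ in Theorem 2 can be replaced by a constant.

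## References

- S. Allen, G. Gavrilopoulos, A. Henzi, G.-R. Kleger and J. Ziegel (2025). In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841.
- J. Błasiok, P. Gopalan, L. Hu and P. Nakkiran (2023). When does optimizing a proper loss yield calibration? arXiv:2305.18764.
- L. Devroye and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- R. Dykstra (1970). A characterization of a conditional expectation with respect to a σ-lattice. *Ann. Math. Statist.* 41, 698–701.
- Y. Freund and R. Schapire (1996). Game theory, on-line prediction and boosting. *COLT*.
- Y. Gao, A. Parameswaran and J. Peng (2017). On the interpretability of conditional probability estimates in the agnostic setting. *AISTATS*. arXiv:1506.03018.
- C. Gupta, A. Podkopaev and A. Ramdas (2020). Distribution-free binary classification: prediction sets, confidence intervals and calibration. arXiv:2006.10564.
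- M. Kull, T. Silva Filho and P. Flach (2017). Beta calibration. *AISTATS*.
- T. Robertson, F. Wright and R. Dykstra (1988). *Order Restricted Statistical Inference*. Wiley.
- R. Rossellini, J. Soloff, R. F. Barber, Z. Ren and R. Willett (2025). Can a calibration metric be both testable and actionable? arXiv:2502.19851.

## Appendix

### Preliminaries

**(F1)** Suppose the superlevel sets of $\psi^+$ and $\psi^-$ are intervals, as for a monotone function or a tent function. Integrating over levels gives
$$|\mathbb E_P[(Y-f)\psi(f)]|\le(\sup\psi^++\sup\psi^-)\,c(f,P).$$

**(F2)** Every learner has $n^{-1/2}=O(\epsilon_n)$. Indeed, when $X$ is constant, $c$ is the absolute error in estimating a Bernoulli mean.

**(F3)** Let $\chi^2=\sum_z(D(z)-P(z))^2/P(z)$, summed over the $k$ atoms of $P$. Then $\mathbf E\chi^2\le k/n$. By Cauchy–Schwarz, $|(\mathbb E_D-\mathbb E_P)u|\le\chi\|u\|_P$ for all $u$ simultaneously.

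**(F4)** *Pure noise* on a set $Z$ of $m\le n$ points has $X$ uniform on $Z$ and $Y$ an independent fair coin. Under pure noise, $\mathbb E_P|f-\frac12|\le2c(f,P)$. Moreover,
$$N:=\sum_{x\in Z}\big|\mathbb E_D[(Y-\tfrac12)\mathbf 1_{X=x}]\big|\quad\text{satisfies}\quad\mathbf EN\ge\tfrac14\sqrt{m/n}.$$
To see this, write each term as $|T|/(2n)$, where $\mathbf ET^2=n/m$ and $\mathbf ET^4\le4(n/m)^2$. Hölder's inequality gives $\mathbf E|T|\ge\frac12\sqrt{n/m}$. We write $A_D$ for the set of $x$ with $\mathbb E_D[(Y-\frac12)\mathbf 1_{X=x}]>0$.

**(F5)** Suppose all sets $\{f_D>t\}$ lie in a fixed family of VC dimension $w\ge1$. Then $c(f_D,P)$ and $\mathbb E_P|Y-f_D|$ differ from their empirical versions by $O(\sqrt{w/n})$ in expectation.

As in Gao et al., this follows by writing $f\mathbf 1_{f>t}=\int_0^1\mathbf 1_{f>\max(t,u)}\,du$ and $|Y-f|=\int_0^1|Y-\mathbf 1_{f>u}|\,du$. We then use the $O(\sqrt{w/n})$ bound on the expected uniform deviation of a VC class (Devroye and Lugosi, 2001).

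**(F6)** Isotonic regression equals the mean label on each of its level sets. It also minimizes log loss among monotone classifiers (Robertson et al., 1988, Chapter 1).

For a function $g$ on a preorder, define
$$v(g)=\max_{x\preceq x'}\big(g(x)-g(x')\big),\qquad\overline g(x)=\max_{x'\preceq x}g(x'),\qquad\underline g(x)=\min_{x'\succeq x}g(x').$$
Both envelopes are monotone, and $\underline g\le g\le\overline g\le\underline g+v(g)$.

### Proof of Theorem 1 and Claim 1

We use Theorem 3, which is proved independently below. Let $\preceq$ be the preorder it provides. Suppose $x\preceq x'$, although $x_j=1$ and $x'_j=0$. Let $P$ put mass $1/2$ on each of $(x,1)$ and $(x',0)$.

On a sample from $P$, isotonic regression pools the two points. By (F2), $n\to\infty$ as $\epsilon_0\to0$. Part 2 of Theorem 3 then shows that $f_D$ tends to $1/2$ in probability at both points, uniformly over learners. For small $\epsilon_0$, the expected loss exceeds $1/8$, which contradicts recovery.

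Hence $x\preceq x'$ implies $x\le x'$ coordinatewise. The middle layer of the cube is therefore an antichain, and $W_d\le C\epsilon^2n$.

For the upper bound, use isotonic regression for the coordinate order, whose width is $W_d$ by Sperner's theorem. For Claim 1, the superlevel sets of stumps lie in a family of $2d+2$ sets. Both learners have $c(f_D,D)=0$, and both have zero training loss when $Y=X_j$. Now apply (F5). ∎

### Proof of Theorem 2

We begin with facts about any logistic learner. The *residual* of $s$ under $P$ is
$$\nu(x)=\mathbb E_P[(Y-\sigma(s))\mathbf 1_{X=x}],$$
which we view as a signed measure. A score $s$ minimizes $J_P$ exactly when $\nu\in\partial R(s)$.

Since $R$ is convex, lower semicontinuous and zero on constants, it is invariant under adding constants. Thus every $\nu\in\partial R(s)$ satisfies
$$\nu(\mathcal X)=0,\qquad0\le R(s)\le\langle\nu,s\rangle.\tag{1}$$

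**Lemma 1.** For $\nu\in\partial R(s)$, let $\pi=\sum_x\big[\nu^+(x)/\sigma(-s(x))+\nu^-(x)/\sigma(s(x))\big]$.

(a) If $\pi<1$, then $\nu$ is the residual of $s$ under some $P$ that gives every pair $(x,y)$ mass at least $(1-\pi)\sigma(-\|s\|_\infty)/|\mathcal X|$.

(b) Let $A,B$ be disjoint and nonempty, and let $M,\kappa>0$. Put
$$K=\{s\in[-M,M]^{\mathcal X}:\ s=M\text{ on }A,\ s=-M\text{ on }B\}.$$
Let $s$ minimize $R+\kappa\,\mathrm{dist}_\infty(\cdot,K)$, and let $\delta=\mathrm{dist}_\infty(s,K)$. Then some $\nu\in\partial R(s)$ has $\pi\le\kappa/\sigma(-M)$ and is supported where $s\in\{\pm M\pm\delta\}$. If $0<\delta<M$, one of these four values $a$ has $|\nu(s=a)|\ge\kappa/4$.

*Proof.* (a) Put mass $\nu^+(x)/\sigma(-s(x))$ on $(x,1)$ and mass $\nu^-(x)/\sigma(s(x))$ on $(x,0)$. Spread the remaining mass uniformly over $\mathcal X$, with label probability $\sigma(s(x))$.

(b) The objective is coercive, so $s$ exists. Write $K=\prod_x[l_x,u_x]$. The distance to $K$ is the maximum of $0$ and all the numbers $l_x-s(x)$ and $s(x)-u_x$. By optimality, some $\nu\in\partial R(s)$ is $\kappa$ times a convex combination of:

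- unit vectors $e_x$ with $s(x)=l_x-\delta$;
- vectors $-e_x$ with $s(x)=u_x+\delta$;
- the zero vector, allowed only when $\delta=0$.

So $s\le M$ where $\nu>0$, and $s\ge-M$ where $\nu<0$. This bounds $\pi$. If $0<\delta<M$, the four values are distinct, $\nu$ has one sign on each, and $\|\nu\|_1=\kappa$. ∎

**Setup.** Write $\epsilon=\epsilon_n$. Let $\tau$ be a small absolute constant, chosen last; the constants in $O(\cdot)$ do not depend on it. Put
$$m=\min\{W_d,\ \lfloor\tau^3n/\log n\rfloor\}.$$
The theorem is immediate if $\epsilon>\tau$, and follows from (F2) if $m=0$. Otherwise, it suffices to show $\sqrt{m/n}=O(\epsilon)$.

Fix a set $Z$ of $m$ points in the middle layer. We use only distributions on $Z\times\{0,1\}$ that give every pair mass at least $1/(20m)$. Let $G$ be the event that $|D(z)/P(z)-1|\le\tau$ for all such pairs $z$. By the Chernoff bound,
$$\Pr(G^c)\le4me^{-\tau^2n/(60m)}\le1/n.$$

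Replace $R$ by the lower semicontinuous hull of $s\mapsto\inf\{R(s'):s'|_Z=s\}$, a penalty on $\mathbb R^Z$. This preserves the infimum of $J_D$. On $G$ the loss is coercive, so $\hat f:=f_D|_Z$ equals $\sigma(\hat s)$ for a minimizer $\hat s$ of the new objective. Let $\hat\nu$ be its residual under $D$, and let $\hat t$ be $\hat s$ clipped to $[-2,2]$.

On $G$, the following holds whenever $\|g\|_\infty\le2$, $h=\hat s-g$ and $\rho\ge0$:
$$\mathbb E_D[(\hat f-\sigma(g))h]\le\tau\mathbb E_P|h|+\rho\ \Longrightarrow\ \|\hat f-\sigma(g)\|_P^2+\|\hat t-g\|_P^2=O(\tau+\rho).\tag{2}$$
To see this, put $H=\min(h^2,|h|)$. Since $\sigma'\ge1/25$ on $[-3,3]$, we have $(\hat f-\sigma(g))h\ge H/25$. Also $|h|\le H+1$, so $\mathbb E_PH=O(\tau+\rho)$. Both squared differences in (2) are $O(H)$ pointwise.

**Step 1: every subset of $Z$ is cheap.** Let $\xi_A=2\cdot\mathbf 1_A-1$. Suppose some $g$ satisfies
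$$\|g-\xi_A\|_\infty\le3/4,\qquad R(g)\le1/200.\tag{3}$$
We claim that some $g_A$ then satisfies, for an absolute constant $C_1$,
$$\|g_A-\xi_A\|_\infty+R(g_A)\le C_1\sqrt\tau.\tag{4}$$

This is trivial for $A=\emptyset$ and $A=Z$. Otherwise, apply Lemma 1(b) with $B=Z\setminus A$, $M=1$ and $\kappa=1/10$. Comparison with $g$ gives $\delta\le4/5$. Since $\pi<1/2$ and $\|s\|_\infty\le2$, Lemma 1(a) gives a distribution $P$ of the required kind with residual $\nu$.

On $G$, monotonicity of $\partial R$ gives $\langle\hat\nu-\nu,h\rangle\ge0$ for $h=\hat s-s$. Hence
$$\mathbb E_D[(\hat f-\sigma(s))h]\le(\mathbb E_D-\mathbb E_P)[(Y-\sigma(s))h]\le\tau\mathbb E_P|h|.$$
Choose a sample in $G$ with $c(\hat f,P)\le2\epsilon$. Let $\psi$ be the identity, or a tent function of slope $1$ and height at most $1$. By (2) and (F1),
$$|\langle\nu,\psi(s)\rangle|\le|\mathbb E_P[(Y-\hat f)\psi(\hat t)]|+O(\sqrt\tau)=O(\sqrt\tau).$$

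The identity gives $R(s)=O(\sqrt\tau)$ by (1). If $\delta>0$, the four values $\pm1\pm\delta$ are at least $\delta/2$ apart. A tent of height $\delta/2$ centered at the value $a$ of Lemma 1(b) then gives $\delta/80=O(\sqrt\tau)$. This proves (4), with $C_1$ independent of $g$.

The function $x_j-\frac12$ satisfies (3) for $\{x\in Z:x_j=1\}$. If (4) holds for $A$ and $A'$, then $\frac12(g_A+g_{A'})\pm\frac12$ satisfies (3) for $A\cup A'$ and $A\cap A'$ respectively. Because $Z$ is an antichain of the cube, these operations generate every subset of $Z$. So (4) holds for all $A\subseteq Z$.

**Step 2: reducing the cost below the noise level.** Let $r=\epsilon+\tau^{1/4}\sqrt{m/n}$. Fix $A$, and let $P$ have uniform marginal and label probability $\eta=\sigma(\xi_A)$.

On $G$, the inequality $\langle\hat\nu,g_A-\hat s\rangle\le R(g_A)$ gives $\langle\hat\nu,\xi_A-\hat s\rangle\le C_1\sqrt\tau$. Also $\mathbb E_D[(Y-\eta)h]\le\tau\mathbb E_P|h|$ for $h=\hat s-\xi_A$. Thus (2) applies with $\rho=C_1\sqrt\tau$, and
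$$\|\hat f-\eta\|_P+\|\hat t-\xi_A\|_P=O(\tau^{1/4}).$$

On $G$, every empirical label frequency lies in $[1/5,4/5]$, whereas $\sigma(2)>0.88$. Therefore
$$\langle\hat\nu,\hat s\rangle+\tfrac1{20}\mathbb E_P|\hat s-\hat t|\le\langle\hat\nu,\hat t\rangle.\tag{5}$$
By (F1) and (F3),
$$\langle\hat\nu,\hat t\rangle\le4c(\hat f,P)+\big|(\mathbb E_D-\mathbb E_P)[(Y-\eta)\xi_A]\big|+O(\tau^{1/4})\chi.$$
The right side is nonnegative and has expectation $O(r)$, using (F2). So it is $O(r)$ for some sample in $G$. By (1) and (5), that sample supplies functions $s_A,t_A$ with
$$R(s_A)+\mathbb E_P|s_A-t_A|=O(r),\qquad\|t_A\|_\infty\le2,\qquad\|t_A-\xi_A\|_P=O(\tau^{1/4}).$$
These bounds involve only the uniform marginal on $Z$.

**Step 3: overfitting.** Let $P$ be pure noise on $Z$, and write $\hat c=c(f_D,P)$. On $G$, inequality (5) still holds. Since $|\hat t|=O(|\hat f-\frac12|)$, (F4) gives, for every $A$,
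$$\langle\hat\nu,s_A\rangle\le R(s_A)+\langle\hat\nu,\hat s\rangle\le R(s_A)+\mathbb E_D|\hat t|=O(r+\hat c).$$
For $A=A_D$, we also have
$$\langle\hat\nu,s_A\rangle\ge\mathbb E_D[(Y-\tfrac12)t_A]-O(r+\hat c)\ge N-O(\tau^{1/4})\chi-O(r+\hat c).$$
Outside $G$, we use $N\le1/2$. Taking expectations gives
$$\tfrac14\sqrt{m/n}\le O(\epsilon)+O(\tau^{1/4})\sqrt{m/n}.$$
Choosing $\tau$ small completes the proof. ∎

### Proof of Theorem 3

The converse follows from (F5) and (F6), because the upper sets of a preorder shatter exactly its antichains.

For the main direction, write $\epsilon=\epsilon_n$ and normalize $\min R=0$. If $f$ minimizes $J_P$, then every $g$ satisfies
$$R(g)\ge R(f)+2\mathbb E_P[(Y-f)(g-f)].\tag{6}$$
Equivalently, $J_P(g)\ge J_P(f)+\|g-f\|_P^2$.

Let $D$ be sampled from $P$, and put $h=f_D-f$. Adding the instances of (6) for $P$ and for $D$ gives
$$\mathbb E_D[(Y-f_D)h]\ge\mathbb E_P[(Y-f)h].\tag{7}$$
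Hence $\|h\|_P^2\le(\mathbb E_D-\mathbb E_P)[(Y-f_D)h]$, and (F3) yields
$$\|f_D-f\|_P\le\chi.\tag{8}$$

**A game.** Let $A,B$ be disjoint, with $m=|A|+|B|\ge1$. Label $A$ by $1$ and $B$ by $0$. One player chooses $f$, and the other chooses a distribution $P$ on these labeled points. The payoff is $J_P(f)$.

Every minimizer of $J_P$ lies in the compact convex set $\{R\le1\}$, so the minimax theorem gives a saddle point $(f,P)$. Fix one for each pair $(A,B)$, and let $q$ be the largest absolute error of $f$ on $A\cup B$. Then $f$ minimizes $J_P$, and $|Y-f|=q$ almost surely under $P$.

Call $(A,B)$ *separable* if $q\le1/8$, and call $f$ its *separator*. Put
$$\alpha_m=\epsilon+2\sqrt{m/n},\qquad\beta_m=8\epsilon+9m/n.$$

**Lemma 2.**

(a) $q(\frac12-q)\le\alpha_m$. If $A$ or $B$ is empty, then $q\le\alpha_m$.

(b) If $A,B$ are nonempty and $\min_Ag-\max_Bg\ge\Delta$, then $q\Delta\le R(g)+2\alpha_m$.

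(c) If $(A,B)$ is separable, then $q\le\beta_m$ and $R(f)\le2\beta_m$.

*Proof.* For $t\in[0,1]$, the map $p\mapsto(y-p)(p-t)$ is $2$-Lipschitz on $[0,1]$. So (F1), (F3) and (8) give
$$\mathbb E_P[(Y-f)(f-t)]\le\alpha_m.$$
Taking $t=1/2$ proves the first part of (a). If $A$ or $B$ is empty, the same facts give $q=|\mathbb E_P(Y-f)|\le\alpha_m$.

For (b), let $t$ be the midpoint of $\min_Ag$ and $\max_Bg$. Then $2\mathbb E_P[(Y-f)(g-t)]\ge q\Delta$, and (6) gives the result.

For (c), assume $q>0$ and put $e=|Y-f_D|$. By (8), $\|e-q\|_P\le\chi$. Inequality (7) reads $\mathbb E_D[e(q-e)]\ge q(q-\mathbb E_Pe)$. Dropping $-e^2$ and dividing by $q$ gives
$$q\le\mathbb E_De+\mathbb E_Pe=2\mathbb E_Pe+(\mathbb E_D-\mathbb E_P)(e-q)\le2\mathbb E_Pe+\chi^2.$$
By (F1),
$$\mathbb E_P[e(1-2e)]=\mathbb E_P[(Y-f_D)(2f_D-1)]\le2c(f_D,P).$$
Also $\mathbb E_Pe^2\le\chi^2+2q\,\mathbb E_Pe\le\chi^2+\frac14\mathbb E_Pe$. Together these give $\mathbb E_Pe\le4c(f_D,P)+4\chi^2$, and hence
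$$q\le8c(f_D,P)+9\chi^2.$$
Taking expectations gives $q\le\beta_m$. Finally, applying (6) at a zero of $R$ gives $R(f)\le2q$. ∎

Part (c) is the error correction described in Section 2.1. Its noise term is $m/n$ rather than $\sqrt{m/n}$.

**Step 1: the preorder.** Let $m_0=\lfloor10^{-6}n\rfloor$. For small $\epsilon_0$, we have $m_0\ge2$ by (F2), and $8(\alpha_{m_0}+\beta_{m_0})\le1/8$. By Lemma 2(b), a pair with $m\le m_0$ is separable whenever some $g$ has
$$\min_Ag-\max_Bg\ge1/4,\qquad R(g)\le2\beta_{m_0}.\tag{9}$$

Define $x\preceq x'$ if $x=x'$ or $(\{x\},\{x'\})$ is not separable. If $f$ is the separator of $(\{x\},\{z\})$ and $y$ is a third point, then $f$ satisfies (9) for $(\{x\},\{y\})$ or for $(\{y\},\{z\})$. So $\preceq$ is transitive.

We claim that $(A,B)$ is separable whenever $m\le m_0$ and no $a\in A$, $b\in B$ satisfy $a\preceq b$. For two singletons this is the definition, and Lemma 2(a) covers an empty set. Otherwise, split a set with at least two elements into two nonempty parts and use induction. The average of the two separators has gap at least $5/16$, and satisfies (9) by Lemma 2(c).

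**Step 2: the width.** Let $Z$ be an antichain of size $m\le m_0$, and let $P$ be pure noise on $Z$. Apply (6) for $D$, with $g$ the separator of $(A_D,Z\setminus A_D)$. By Lemma 2(c),
$$\mathbb E_D[(Y-f_D)(\mathbf 1_{A_D}-f_D)]\le2\beta_m.$$
With $u=f_D-\frac12$, the left side is at least $N/2-\mathbb E_D|u|$. Since $u^2\le|u|/2$,
$$\mathbb E_D|u|\le\mathbb E_P|u|+\chi\|u\|_P\le\tfrac54\mathbb E_P|u|+\tfrac12\chi^2.$$
Taking expectations and using (F4) gives
$$\tfrac18\sqrt{m/n}\le19\epsilon+19m/n.$$
As $m/n\le10^{-6}$, we get $m\le180^2\epsilon^2n$, which is at most $m_0/2$ for small $\epsilon_0$. Subsets of antichains are antichains, so the width $w$ obeys the same bound. This proves part 1.

**Step 3: comparison with isotonic regression.** From now on $m\le2w\le m_0$, so $\alpha_m$ and $\beta_m$ are $O(\epsilon)$.

If $x\preceq x'$ are distinct, their game has $q>1/8$. Lemma 2(a) then gives $q\ge\frac12-O(\epsilon)$. By Lemma 2(b),
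$$R(g)\ge v(g)/2-O(\epsilon)\quad\text{for every }g.\tag{10}$$

Let $U$ be an upper set. Let $A$ contain one point from each minimal equivalence class of $U$, and $B$ one point from each maximal class of its complement. Both are antichains, so $(A,B)$ is separable by Step 1. Its separator has penalty $O(\epsilon)$, hence $v=O(\epsilon)$ by (10). It is therefore within $O(\epsilon)$ of $\mathbf 1_U$ on all of $\mathcal X$.

Now fix any $P$, and let $L^*$ be the squared loss of $\mathrm{iso}_P$. This function is a convex combination of indicators of upper sets. So some $g$ satisfies
$$\|g-\mathrm{iso}_P\|_\infty=O(\epsilon),\qquad J_P(g)\le L^*+O(\epsilon).\tag{11}$$

For the opposite bound, let $f=f_P$, $a=\overline f$ and $b=\underline f$. The classifier $p=\frac12\big(1+b^2-(1-a)^2\big)$ is monotone, and $p^2-b^2=(1-p)^2-(1-a)^2$. This common value equals
$$p(1-p)-p(1-a)^2-(1-p)b^2\le p(1-p)\big(1-(1-a+b)^2\big)\le v(f)/2.$$
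Since $b\le f\le a$, we get $(y-p)^2\le(y-f)^2+v(f)/2$ for both labels. By (10), $L^*\le J_P(f)+O(\epsilon)$.

Combining this with (6) and (11) gives $\|g-f\|_P^2\le J_P(g)-J_P(f)=O(\epsilon)$, which proves part 2. ∎

### Proof of Theorem 4

**Reduction to full support.** The function $\Phi(u)=\log(1+e^u)$ is convex with a $\frac14$-Lipschitz derivative. Hence $\Phi(u)+\Phi(u')-2\Phi(\frac{u+u'}2)\ge(\sigma(u)-\sigma(u'))^2$, and so
$$\|\sigma(s)-\sigma(s')\|_P^2\le J_P(s)+J_P(s')-2\inf J_P.\tag{12}$$

Suppose $P_k\to P$. Then $J_{P_k}\to J_P$ pointwise and $J_{P_k}\ge(1-o(1))J_P$. So near-minimizers of $J_{P_k}$ form a minimizing sequence for $J_P$. By (12), $f_{P_k}\to f_P$ on the support of $P$.

Using intervals whose endpoints avoid the values of $f_P$, we see that $P\mapsto c(f_P,P)$ is lower semicontinuous. Its supremum is therefore the same over any dense set. In particular, $\epsilon_*$ equals the supremum over distributions of full support, for which minimizers exist.

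**The bound $1/4$.** Let $s$ be such a minimizer, with residual $\nu$. Then
$$P(X=x)\ge|\nu(x)|\big(1+e^{\operatorname{sgn}(\nu(x))s(x)}\big)\ge2|\nu(x)|+\nu(x)s(x).$$
Summing and using (1) gives
$$\|\nu\|_1\le1/2.\tag{13}$$
Since $\nu(\mathcal X)=0$, every set has residual at most $1/4$ in absolute value.

**The case $\epsilon_*<1/8$.** For disjoint nonempty $A,B$, write $\Delta(g)=\min_Ag-\max_Bg$. Suppose $4\epsilon_*<\kappa<\sigma(-M)$, and let $K$ be as in Lemma 1. We claim:
$$R(g)<\kappa\Delta(g)/2\ \text{ for some }g\quad\Longrightarrow\quad R(s)\le2M\epsilon_*\ \text{ for some }s\in K.\tag{14}$$

Shift $g$ so that $\min_Ag=-\max_Bg$. For small $\lambda>0$, the objective of Lemma 1(b) at $\lambda g$ is at most
$$\lambda R(g)+\kappa(M-\lambda\Delta(g)/2)<\kappa M.$$
Its minimizer $s$ therefore has $\delta<M$. By Lemma 1(a), each level set of $s$ has $\nu$-measure at most $\epsilon_*<\kappa/4$ in absolute value. This forces $\delta=0$. Then $\nu$ is supported where $s=\pm M$, and (1) proves (14).

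In this proof, call $(A,B)$ *separable* if $R(g)<\Delta(g)/4$ for some $g$. Take $\kappa$ close to $1/2$ in (14). For every sufficiently small $M$, a separable pair then has some $s\in K$ with $R(s)\le2M\epsilon_*<M/4$.

Define $\preceq$ from singletons as in the proof of Theorem 3. For $s\in K$, any third point has gap at least $M$ from $A$ or from $B$, so $\preceq$ is transitive. Averaging the scores of two separable pairs that share $A$ or $B$ also leaves gap at least $M$. The same induction therefore shows that $(U,\mathcal X\setminus U)$ is separable for every nontrivial upper set $U$.

This pair has a score $g$ with $\Delta(g)>0$ and $R(g)\le\epsilon_*\Delta(g)$. So (14) applies to it for every $M>0$ with $\sigma(-M)>4\epsilon_*$. For such $M$, convexity and the definition of $\preceq$ give
$$R(s)\le2M\epsilon_*\ \text{ for monotone }s\in[-M,M]^{\mathcal X},\qquad R(s)\ge v(s)/4\ \text{ for all }s.\tag{15}$$

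For any $s$, the classifier $\sigma(\overline s)/(\sigma(\overline s)+\sigma(-\underline s))$ is monotone, and its denominator is at most $1+v(s)/4$. Its log loss thus exceeds that of $s$ by at most $v(s)/4$. By (15) and (F6), $\inf J_D$ is at least the log loss of $\mathrm{iso}_D$.

Let $4\epsilon_*<p<1/2$, and let $\sigma(g)$ be $\mathrm{iso}_D$ clipped to $[p,1-p]$. By (12) and (15),
$$\|f_D-\sigma(g)\|_D^2\le\log\frac1{1-p}+2\epsilon_*\log\frac1p.$$
Letting $p\downarrow4\epsilon_*$ completes part 1.

**Cones.** If $\epsilon_*<1/8$, then (15) shows that $S$ is exactly the monotone cone of $\preceq$. For a monotone cone, $\epsilon_*=0$ by (F6).

For sharpness, take $\mathcal X=\{1,2,3,4\}$ and write $\Delta_i=s(i+1)-s(i)$. For $k\ge1$, let
$$S=\{s:\ \Delta_1,\Delta_2,\Delta_3\ge0,\ \ \Delta_2\le k(\Delta_1+\Delta_3)\}.$$
This cone contains $(0,1,2,3)$ but not $(0,0,1,1)$, so it is not the monotone cone of any preorder.

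Let $s$ be a minimizer with residual $\nu$, and put $T_i=\nu(\{i+1,\dots,4\})$. Optimality gives
$$T_1,T_3\le\min(0,-kT_2),\qquad\sum_iT_i\Delta_i=0.$$
The calibration error is the diameter of $\{0\}\cup\{T_i:\Delta_i>0\}$. If $T_2\le0$, it is zero.

If $T_2>0$, then $T_i=-kT_2$ whenever $i\in\{1,3\}$ and $\Delta_i>0$. So the error is at most $(k+1)T_2$, while $\|\nu\|_1\ge(4k+2)T_2$. By (13), $\epsilon_*\le(k+1)/(8k+4)$, which tends to $1/8$. This proves part 2.

**Linear spaces.** The partition case is covered by part 2. In general, $S^\perp$ is spanned by its nonzero vectors of minimal support, and each of them sums to zero. If they all have support size two, then $S$ is a partition space.

Otherwise, choose such a vector $\nu$ with support size at least three. After changing its sign if necessary, it has at least two negative entries. By minimality, the restriction of $S$ to this support is the whole hyperplane $\nu^\perp$. So some $s\in S$ vanishes wherever $\nu>0$ and is nonzero wherever $\nu<0$.

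Scale $\nu$ so that $\|\nu\|_1$ is just below $1/2$, and then scale $s$ down until $\pi<1$. Lemma 1(a) gives
$$\epsilon_*\ge\nu(s=0)=\|\nu\|_1/2.$$
Letting $\|\nu\|_1\uparrow1/2$ proves part 3. ∎
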